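# A Short Proof of the Robust Privacy-Utility Tradeoff under Differential Privacy and Hamming Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kalantari, Sankar, and Sarwate determined the least local differential privacy (DP) leakage compatible with a Hamming distortion constraint over a set of source distributions that share one ordering. Their converse rests on coloring and repeatedly perturbing the entries of an optimal mechanism. A short, self-contained proof of their theorem is given here. The least leakage of a mechanism with a prescribed diagonal is computed exactly from a single row sum, and the theorem follows by sorting the diagonal. No structural property of optimal mechanisms is needed, and no duality or minimax theorem is used. The same computation gives the exact tradeoff for every source set.**

***Index Terms*—Local differential privacy, Hamming distortion, randomized response, privacy-utility tradeoff.**

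## I. Introduction

A locally private mechanism is a channel whose rows agree entrywise up to a factor $e^{\epsilon}$. For categorical data, a natural measure of its cost is the probability that the released symbol differs from the true one. A publisher who knows only that the data distribution belongs to a set $\mathcal P$ must control this probability throughout $\mathcal P$, and would like to do so with the smallest possible leakage $\epsilon$.

This problem was studied by Kalantari, Sankar, and Sarwate [1]. Their main result [1, Theorem 2] treats sets whose members all rank the symbols in the same way, and expresses the optimal leakage as a minimization over the diagonal of the channel alone. To obtain it, they fix the number of zero columns, select an optimal channel that is also extremal for a second criterion, and color its entries according to which privacy constraints are tight. Five successive claims then determine the color pattern.

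We show that this analysis can be omitted. The formula that it produces for an optimal diagonal holds for every diagonal whose sum exceeds one, and in that generality it has a direct proof.

### A. Our Contributions

1. We compute the least leakage for a prescribed diagonal (Lemma 1). A one-line inequality takes the place of the coloring argument.

2. We deduce the main theorem of [1], for all alphabet sizes and distortion levels (Theorem 2). The whole proof is in Sections V-A, V-B, and V-D. Our statement makes explicit the ordering of the per-symbol distortions. This ordering is used in the proof in [1] but is not displayed in its formula, and Example 1 shows that the formula is false without it.

3. We recover the result of [1] for sets whose convex hull contains the uniform distribution (Theorem 1). We also give the exact leakage for all remaining sets, for which [1] states only bounds (Theorem 3).

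### B. Related Work

Apart from [1], the closest work is that of Ghazi, Golowich, Kumar, Manurangsi, and Zhang [2, Section 3.2]. For a single known distribution, they prove that randomized response [3] on the most likely symbols is optimal. They relax the problem to a linear program in the diagonal entries and list its vertices. The row inequality in our converse is the constraint of their relaxation, and a summed form of it appears in the proof of [1, Theorem 1].

The mechanism in our achievability argument is that of [1, Section V-F], except in the rows of suppressed symbols. Our observation is that this mechanism meets the row inequality with equality in the decisive row, whether or not the diagonal is optimal. Since the diagonal fixes the distortion under all distributions at once, a set of distributions is no harder to handle than a single one. In particular, we avoid both the vertex enumeration of [2] and the minimax step that would extend its conclusion to a set.

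Several elementary steps also follow [1] and are proved again here. These are the sorting of the diagonal, the count of zero columns, the constant mechanism at high distortion, and the comparison of $P_i$ with $D/(M-1)$ at low distortion.

Among neighboring results, Holohan, Leith, and Mason [4] minimize the Hamming error for the worst input. Kairouz, Oh, and Viswanath [5] characterize optimal mechanisms for sublinear utilities. Saeidian, Cervia, Oechtering, and Skoglund [6] study the present problem with maximal leakage in place of DP, and likewise work with the diagonal.

## II. Preliminaries and Problem Setup

The alphabet is $\{1,\dots,M\}$ with $M\ge2$. A *source set* $\mathcal P$ is any nonempty set of distributions $P=(P_1,\dots,P_M)$. A *mechanism* is an $M\times M$ stochastic matrix $Q$, whose entry $Q(j|i)$ in row $i$ and column $j$ is the probability of releasing $j$ on input $i$.

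### A. Classification of source sets

**Definition 1 ([1]).** A source set belongs to *Class I* when the uniform distribution lies in $\operatorname{conv}(\mathcal P)$. Otherwise, it belongs to *Class II* when one labeling of the symbols gives $P_1\ge\dots\ge P_M$ for all $P\in\mathcal P$, and to *Class III* when no labeling does.

For a Class II set we always use such a labeling, and we define the thresholds

$$
D^{(0)}=0,\qquad D^{(k)}=\sup_{P\in\mathcal P}\sum_{i=M-k+1}^{M}P_i\quad(1\le k\le M).
$$

### B. Distortion measure

The *distortion vector* of $Q$ is $\mathbf d=(D_1,\dots,D_M)$, where $D_i=1-Q(i|i)$. The expected Hamming distortion under $P$ is $\sum_iP_iD_i$. Throughout, $D\in(0,1]$ is the allowed distortion.

**Definition 2.** A vector $\mathbf d\in[0,1]^M$ is *valid* if $\sum_iP_iD_i\le D$ for all $P\in\mathcal P$. A mechanism is valid if its distortion vector is.

By linearity, a valid vector satisfies the same inequality for all $P\in\operatorname{conv}(\mathcal P)$. To each $\mathbf d$ we attach the two numbers

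$$
m=\min_iD_i,\qquad s=M-1-\sum_{i=1}^MD_i .
$$

Thus $1+s$ is the sum of the diagonal entries $1-D_j$, and for every $i$,

$$
\sum_{j\ne i}(1-D_j)=D_i+s. \tag{1}
$$

### C. Local differential privacy

**Definition 3.** A mechanism is *$\epsilon$-DP* if $Q(j|i)\le e^{\epsilon}Q(j|i')$ for all $i,i',j$. Its *leakage* is the least such $\epsilon$, or $\infty$ if there is none. The *optimal leakage* $\epsilon^*(\mathcal P,D)$ is the infimum of the leakage over all valid mechanisms.

## III. Main Results

For a vector $\mathbf d\in[0,1]^M$ with $s>0$, put

$$
L(\mathbf d)=\log\Big(1+\frac sm\Big),
$$

with $L(\mathbf d)=\infty$ when $m=0$. Since $m/s$ is continuous, $L$ attains its minimum on every nonempty compact set of such vectors.

**Lemma 1.** *If $\mathbf d\in[0,1]^M$ has $s>0$, then the least leakage of a mechanism with distortion vector $\mathbf d$ is exactly $L(\mathbf d)$.*

Section V-A contains the proof. The idea is that privacy forces each row to hold a fraction $e^{-\epsilon}$ of every other diagonal entry, and the row with the least room has only mass $m$ available for this. The next lemma, proved in Section V-B, records what a single distribution implies about valid vectors.

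**Lemma 2.** *Let $\mathcal P$ be any source set and let $P\in\operatorname{conv}(\mathcal P)$.*

*(a) If $P_i<1-D$ for all $i$, then every valid vector has $s>0$.*

*(b) If $P_i>\frac{D}{M-1}$ for all $i$, then $\epsilon^*(\mathcal P,D)=\log\frac{(M-1)(1-D)}{D}$.*

Taking $P$ uniform settles Class I, as shown in Section V-C.

**Theorem 1 ([1, Theorem 1]).** *For a Class I set, $\epsilon^*(\mathcal P,D)$ equals $\log\frac{(M-1)(1-D)}{D}$ when $D<\frac{M-1}{M}$, and equals $0$ otherwise.*

We come to the main theorem.

**Theorem 2 ([1, Theorem 2]).** *Let $\mathcal P$ be of Class II.*

*(a) If $1\le k\le M$ and $D<D^{(k)}$, then every valid mechanism has fewer than $k$ all-zero columns.*

*(b) We have*

$$
\epsilon^*(\mathcal P,D)=
\begin{cases}
\log\dfrac{(M-1)(1-D)}{D}, & 0<D<D^{(1)},\\[2mm]
\displaystyle\min_{0\le l\le k}\epsilon^{(l)}, & D^{(k)}\le D<D^{(k+1)},\quad 1\le k\le M-2,\\[2mm]
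0, & D^{(M-1)}\le D\le1,
\end{cases} \tag{2}
$$

*where*

$$
\begin{aligned}
\epsilon^{(l)}=\min_{D_1,\dots,D_{M-l}}\quad&\log\frac{M-1-l-\sum_{i=2}^{M-l}D_i}{D_1}\\
\text{subject to}\quad&\sum_{i=1}^{M-l}P_iD_i\le D-D^{(l)}\quad\text{for all }P\in\mathcal P,\\
&\sum_{i=1}^{M-l}D_i\le M-1-l,\\
&0\le D_1\le\dots\le D_{M-l}\le1 .
\end{aligned} \tag{3}
$$

*Moreover, the minimum over $l$ in (2) is always attained at $l=0$, and the first line of (2) holds for all $0<D<(M-1)D^{(1)}$.*

The last sentence is an addition to the statement in [1]. The proof, in Section V-D, consists mainly of recognizing the objective in (3) as $L$ evaluated at a sorted vector.

**Remark 1.** The program displayed in [1] has $D_i\in[0,1]$ as its last constraint. The ordering enters there through [1, Lemma 4] and is used in both directions of the proof. It cannot be dropped (Example 1).

**Remark 2.** In [1], $\epsilon^{(l)}$ is formally defined by the program, and is also described in words as the least leakage of a valid mechanism with exactly $l$ zero columns. The two quantities can differ for an individual $l$ (Example 2), but (2) is true with either. For the verbal description, its middle line is immediate from part (a), since a valid mechanism has at most $k$ zero columns when $D<D^{(k+1)}$.

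Lemma 1 does not refer to any ordering, so it applies to Class III as well. The following is proved in Section V-E.

**Theorem 3.** *Let $\mathcal P$ be any source set. If some valid vector has $s\le0$, then $\epsilon^*(\mathcal P,D)=0$. Otherwise,*

$$
\epsilon^*(\mathcal P,D)=\min_{\mathbf d\ \mathrm{valid}}\ \log\left(1+\frac{M-1-\sum_iD_i}{\min_iD_i}\right).
$$

## IV. Illustration of Results

Three examples with $M=3$ explain the form of the statements above. The proofs do not depend on them.

**Example 1 (the ordering is needed).** Let $\mathcal P=\{(0.6,0.2,0.2)\}$ and $D=0.3$, so that $D^{(1)}=0.2\le D<0.4=D^{(2)}$. Lemma 2(b) gives $\epsilon^*=\log(14/3)$. Without the ordering, $(1/2,0,0)$ would be feasible in (3) for $l=0$, and its objective value $\log4$ is smaller than $\epsilon^*$.

**Example 2 (the two descriptions of $\epsilon^{(l)}$).** Let $\mathcal P=\{(0.6,0.2,0.2),(0.5,0.5,0)\}$ and $D=0.3$. For $l=1$, the constraints in (3) force $D_1+D_2\le0.2$ and $D_1\le0.1$. Hence $\epsilon^{(1)}\ge\log(1+0.8/0.1)=\log9$. However, $(1/8,1/8,1)$ is valid, and mechanism (4) below realizes it with exactly one zero column and leakage $\log7$.

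**Example 3 (Class III).** Let $\mathcal P=\{(0.6,0.3,0.1),(0.1,0.6,0.3)\}$ and $D=0.6$. The vector $(0.6,0.4,1)$ has expected distortions $0.58$ and $0.6$, and has $s=0$. Therefore $\epsilon^*=0$.

The bounds in [1, Theorem 3] require the distortion vector to be invariant under the permutations that sort the members of $\mathcal P$. Here these include a 3-cycle, which forces $D_1=D_2=D_3\le0.6$. No symbol can then be suppressed, and the leakage is at least $\log(4/3)$. Thus the invariance requirement does not yield a lower bound in general. For this reason we treat Class III by Theorem 3 and do not rederive those bounds.

## V. Proofs

### A. Proof of Lemma 1: leakage for a prescribed diagonal

*1) Converse.* Let $Q$ have distortion vector $\mathbf d$ and be $\epsilon$-DP with $\epsilon<\infty$. Choose $i$ with $D_i=m$. By privacy and (1),

$$
m=\sum_{j\ne i}Q(j|i)\ \ge\ e^{-\epsilon}\sum_{j\ne i}Q(j|j)=e^{-\epsilon}(m+s).
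$$

Hence $m>0$ and $\epsilon\ge L(\mathbf d)$.

*2) Achievability.* Define

$$
Q(i|i)=1-D_i,\qquad Q(j|i)=(1-D_j)\,\frac{D_i}{D_i+s}\quad(j\ne i). \tag{4}
$$

By (1), the off-diagonal entries of row $i$ sum to $D_i$, so $Q$ is a mechanism with distortion vector $\mathbf d$. Every entry of column $j$ lies between $(1-D_j)\frac{m}{m+s}$ and $1-D_j$. The leakage is therefore at most $L(\mathbf d)$. ∎

**Remark 3.** If output symbols outside $\{1,\dots,M\}$ are allowed, the first equality in the converse becomes "$\ge$" and nothing else changes. All our results therefore hold for larger output alphabets too.

### B. Proof of Lemma 2: bounds from one distribution

(a) For a valid vector,

$$
1-D\le\sum_iP_i(1-D_i)\le(1+s)\max_iP_i .
$$

Since $\max_iP_i<1-D$, this gives $s>0$.

(b) We have $P_i=1-\sum_{j\ne i}P_j<1-D$ for each $i$. By (a) and Lemma 1, $\epsilon^*$ is the minimum of $L$ over valid vectors. For any valid vector the numbers $D_i-m$ are nonnegative, so

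$$
D-m\ \ge\ \sum_iP_i(D_i-m)\ \ge\ \frac{D}{M-1}\,(M-1-s-Mm).
$$

This rearranges to $D(m+s)\ge(M-1)(1-D)\,m$, which says that $L(\mathbf d)\ge\log\frac{(M-1)(1-D)}{D}$. Equality holds for the valid vector $(D,\dots,D)$. ∎

### C. Proof of Theorem 1: Class I source sets

If $D<\frac{M-1}{M}$, then Lemma 2(b) applies to the uniform distribution. Otherwise the mechanism with all entries $1/M$ is valid, and its leakage is zero. ∎

### D. Proof of Theorem 2: Class II source sets

If $k$ columns vanish, then $k$ of the $D_i$ equal $1$. The distortion under each $P\in\mathcal P$ is then at least the sum of the $k$ smallest entries of $P$, so validity requires $D\ge D^{(k)}$. This proves (a).

If $D<(M-1)D^{(1)}$, and in particular if $D<D^{(1)}$, then some $P\in\mathcal P$ has smallest entry $P_M>\frac{D}{M-1}$. Lemma 2(b) gives the first line of (2).

If $D\ge D^{(M-1)}$, consider the mechanism that always releases the symbol $1$. Its leakage is zero and its distortion is $1-P_1\le D^{(M-1)}$. This gives the last line of (2).

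It remains to treat $D^{(k)}\le D<D^{(k+1)}$ with $1\le k\le M-2$. Here $D<D^{(M-1)}$, so some $P\in\mathcal P$ has largest entry $P_1<1-D$. By Lemma 2(a), every valid vector has $s>0$, and Lemma 1 gives

$$
\epsilon^*=\min_{\mathbf d\ \mathrm{valid}}L(\mathbf d). \tag{5}
$$

For a nondecreasing vector $\mathbf d=(D_1,\dots,D_{M-l},1,\dots,1)$ we have

$$
m=D_1,\qquad m+s=M-1-l-\sum_{i=2}^{M-l}D_i .
$$

So whenever such a vector is valid, the objective in (3) equals $L(\mathbf d)$.

*1) Converse.* Sort a minimizer of (5) into nondecreasing order. This leaves $m$ and $s$ unchanged. It also preserves validity, because exchanging entries $D_i>D_j$ with $i<j$ lowers the distortion under each $P\in\mathcal P$ by $(P_i-P_j)(D_i-D_j)\ge0$. Since $s>0$, the sorted vector is feasible in (3) with $l=0$. Hence $\epsilon^*\ge\epsilon^{(0)}$.

*2) Achievability.* Let $0\le l\le k$, and append $l$ ones to any feasible point of (3). For each $P\in\mathcal P$, the resulting vector has distortion at most

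$$
D-D^{(l)}+\sum_{i>M-l}P_i\le D .
$$

It is thus valid, and (5) gives $\epsilon^*\le\epsilon^{(l)}$.

Together these show that $\epsilon^*=\epsilon^{(0)}=\min_{0\le l\le k}\epsilon^{(l)}$. ∎

### E. Proof of Theorem 3: arbitrary source sets

Suppose a valid vector has $s\le0$. Then $\sum_j(1-D_j)\le1$, so there is a probability vector $q$ with $q_j\ge1-D_j$ for all $j$. The mechanism whose rows all equal $q$ is valid and has zero leakage. If no valid vector has $s\le0$, then Lemma 1 applies to every valid vector, and these vectors form a nonempty compact set. ∎

## VI. Conclusion

Hamming distortion depends only on the diagonal of a mechanism. When the diagonal sums to more than one, the least leakage compatible with it depends only on that sum and on its largest entry. These two facts give the tradeoff for every source set, and sorting the diagonal turns it into the formula of Kalantari, Sankar, and Sarwate. For distortion measures that distinguish between different errors, the off-diagonal entries affect utility, and a different reduction would be needed.
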